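# A Global Recovery Guarantee for Lifted Power System State Estimation on Meshed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Power system state estimation fits voltage phasors to quadratic measurements by nonconvex least squares. Zhang, Lavaei and Baldick observed that local search stops failing once the measurements are redundant enough, and asked for a global guarantee. We show that redundancy alone cannot provide one: networks with long loops have spurious local minima even when every SCADA quantity is measured exactly. We then obtain a guarantee by lifting. Each phasor is replaced by a vector in $\mathbb C^p$ whose norm is bounded below, and a term that vanishes on unlifted states is added to the objective. We assume that complex power meters are accompanied by voltage meters, and that each lower bound lies between the true magnitude and a fixed fraction of it greater than $1/\sqrt2$. For exact data, every second-order critical point is then the true state once $p$ exceeds a constant times $\kappa(1+\tau)$. Here $\kappa$ measures lack of redundancy, and $\tau$ compares the relative accuracies of the power and voltage meters. There is no other dependence on size, topology, admittances or angles. Linear growth in $\kappa$ is necessary. Without injection meters, and with small $\tau$ and tight lower bounds, $p=2$ suffices. Under noise, every second-order critical point has error at most proportional to the noise. If the noise is small, all voltages are metered and the assumptions hold with slack, that point is exactly the global least-squares estimate.**

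## I. Introduction

The state of a power grid is its vector of bus voltage phasors. Operators infer it from SCADA (supervisory control and data acquisition) readings of voltage magnitudes, line flows and bus injections. Security analysis and dispatch both start from this estimate, so a wrong estimate that looks plausible is a serious hazard.

### A. State estimation via nonlinear least squares

Since the work of Schweppe [2], the standard estimator has minimized a weighted sum of squared residuals by local search. The readings are quadratic in the state, so the objective is a nonconvex quartic. The search can therefore stop at a *spurious* local minimum, meaning one that is not global.

### B. Redundancy and spurious local minima

Zhang, Lavaei and Baldick [1] exhibited such a minimum on two buses. On the IEEE 14-bus and 39-bus systems, however, they found that Gauss–Newton stopped failing once enough redundant measurements were added. They asked whether a global recovery guarantee holds. The restricted isometry constants of power systems turned out to be too large for existing theory, and they judged such a guarantee to be very hard or impossible. They proved a local guarantee for exact data, and left network structure and noise to future work.

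### C. Main results

We first show that no amount of redundancy gives a guarantee for the standard formulation on all networks (Section III). The obstruction is an angle error that winds around a loop.

Our main result removes this obstruction. We give each bus $p$ phasors instead of one and impose a floor on each voltage magnitude. We also add a term that penalizes misalignment between the voltage and current vectors at each meter. For $p=1$ the objective is unchanged.

**Theorem 1** (Informal)**.** *Suppose that complex power meters come with voltage meters of comparable or better relative accuracy, and that the floors lie moderately below the true magnitudes. On any network, the lifted problem with exact data has **no spurious local minima** once $p$ exceeds a constant times a redundancy index $\kappa$. This order of $p$ cannot be improved.*

If all power meters are flow meters and they connect the network, then $\kappa=1$. If every line has a flow meter, injections are also allowed, and the power weights are equal, then $\kappa\le1+2\Delta$, where $\Delta$ is the maximum degree. In these cases the number of variables grows by a factor independent of the size of the grid. Theorem 3 gives the precise statement, and Section V treats noise.

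To our knowledge, this is the first global landscape guarantee at a size-independent lifting dimension for estimating magnitudes and angles together on arbitrary meshed networks.

### D. Other approaches to state estimation

Penalized conic relaxations recover the state from exact line measurements under angle conditions, with error bounds under noise [3]. The Burer–Monteiro factorization [4] has been used to accelerate such relaxations, with local convergence guarantees [5].

The closest work on power systems is that of Guzel and Zhang [6] and Guzel, McRae and Zhang [7]. They fix the magnitudes, reduce angle estimation to phase synchronization, and prove that spectral initialization and certification succeed at low noise. Our matrix $G$ below is their noiseless cost matrix, up to a unitary change of variables. As their work shows, exact data of the kind we consider can be inverted by linear algebra. Our subject is local search from an arbitrary feasible point, on an objective whose solution at low noise is the joint least-squares estimate.

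### E. Related work on synchronization

Winding solutions are familiar in oscillator networks [8] and in power flow [9]. Lifting the circle to a higher-dimensional sphere removes them on every connected graph [10], [11]. With exactly known magnitudes and only flow meters, our problem is essentially the one solved there. We borrow from that literature the idea of averaging the Hessian over projections of a common direction.

Those results do not cover unknown magnitudes, which make the objective quartic. Nor do they cover injections, which produce couplings that are not attractive. Guarantees for general cost matrices [12], [13] keep the magnitudes fixed and need a dimension proportional to a condition number, which is of order $N^2$ on a uniform ring of $N$ buses. Our lower bound adapts the antipodal configuration of [14].

### Notation

We write $\mathbf i=\sqrt{-1}$, and $\mathbf 1$ for the all-ones vector. The rows of $U\in\mathbb C^{N\times p}$ are $u_1,\dots,u_N$, so $u_iu_j^*$ is a scalar. We regard $\mathbb C^p$ as a real space of dimension $2p$ with inner product $\langle x,y\rangle=\operatorname{Re}xy^*$. All derivatives are real derivatives.

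## II. Formulation

### A. SCADA measurements

The true state is $z\in\mathbb C^N$, with $N\ge2$ and all $z_i\ne0$. Power meter $k$ sits at a bus $i(k)$, abbreviated to $i$ in sums over $k$. It sees a current $c_k(z)=\sum_jC_{kj}z_j$ and measures $s_k=z_i\overline{c_k(z)}$. Let $\mathcal N_k=\{j\ne i(k):C_{kj}\neq0\}$.

In the *standard line model* of [1], the network is a connected simple graph with admittances $Y_{ij}=Y_{ji}\ne0$. A flow meter sees $Y_{ij}(z_i-z_j)$. An injection meter sees the sum of these currents over $j$, plus a shunt current. Unless this model is named, our results allow arbitrary $C_{kj}$, and so include line charging, taps and phase shifters.

Given readings $\tilde s_k\approx s_k$ and $b_i\approx|z_i|^2$, the standard estimator solves
$$\min_{u\in\mathbb C^N}\ f(u)=\sum_ia_i(|u_i|^2-b_i)^2+\sum_kw_k\big|u_i\overline{c_k(u)}-\tilde s_k\big|^2. \tag{SEP}$$
Here $w_k>0$ and $a_i\ge0$, with $a_i=0$ at buses that have no voltage meter. The real and reactive parts of a reading share a weight. The remark in Appendix A relaxes this.

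### B. The lifted problem

For $U\in\mathbb C^{N\times p}$, put $c_k=\sum_jC_{kj}u_j\in\mathbb C^p$. Fix $\mu\in(0,1]$ and define
$$F(U)=\sum_ia_i(\|u_i\|^2-b_i)^2+\sum_kw_k\Big[|u_ic_k^*-\tilde s_k|^2+\mu\big(\|u_i\|^2\|c_k\|^2-|u_ic_k^*|^2\big)\Big].$$
Given floors $\underline v_i>0$, the lifted problem is
$$\min\ F(U)\quad\text{subject to}\quad\|u_i\|\ge\underline v_i\ \text{ for all }i. \tag{LSE}$$

The term multiplying $\mu$ is a Gram determinant. It is nonnegative and vanishes when $U$ has rank one. Hence $F(uq)=f(u)$ for every $u\in\mathbb C^N$ and every unit row vector $q$. For $p=2$ and $\mu=1$, the function $F$ is the formula for $f$ evaluated on quaternion voltages.

A feasible $U$ is a *second-order critical point* if there are multipliers $\lambda_i\ge0$, zero at inactive floors, such that
$$\nabla F(U)[H]=2\sum_i\lambda_i\langle u_i,h_i\rangle,\qquad\nabla^2F(U)[H,H]\ge2\sum_i\lambda_i\|h_i\|^2. \tag{1}$$
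The equality is required for all $H$. The inequality is required when $\langle u_i,h_i\rangle=0$ at every active floor. The active constraint gradients are linearly independent, so every local minimum satisfies (1) [15, Ch. 12].

The floors can be eliminated by the polar substitution $u_i=(\underline v_i^2+t_i^2)^{1/2}q_i$, with $t_i\in\mathbb R$ and $\|q_i\|=1$. Second-order critical points of the resulting smooth problem satisfy (1). Riemannian trust-region methods approximate such points from any initial guess [16].

### C. Coordinates relative to the true state

For the analysis, write $u_j=z_jx_j$ and let $X$ have rows $x_j$. This preserves the form of (1). Put $\alpha_i=a_i|z_i|^4$ and $\ell_{kj}=\bar z_iC_{kj}z_j$, so that $\sum_j\ell_{kj}=\bar s_k$. Define
$$\rho_i=\|x_i\|^2,\qquad\delta_i=\rho_i-1,\qquad m_k=\sum_{j\in\mathcal N_k}\ell_{kj}(x_j-x_i),\qquad\xi_k=m_kx_i^*.$$
Since $\bar z_ic_k=m_k+\bar s_kx_i$, the conjugate of the exact power residual is
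$$e_k=\sum_j\ell_{kj}(x_jx_i^*-1)=\xi_k+\bar s_k\delta_i. \tag{2}$$
A Gram determinant is unchanged when a multiple of one vector is added to the other. For exact data, $F$ therefore equals
$$F_0(X)=\sum_i\alpha_i\delta_i^2+\sum_kw_k\Big[|e_k|^2+\mu\big(\rho_i\|m_k\|^2-|\xi_k|^2\big)\Big]. \tag{3}$$

Two Hermitian matrices describe the measurement set. For $v\in\mathbb C^N$, let
$$v^*Gv=\sum_kw_k\Big|\sum_{j\in\mathcal N_k}\ell_{kj}(v_j-v_i)\Big|^2,\qquad v^*Lv=\sum_kw_k|\mathcal N_k|\sum_{j\in\mathcal N_k}|\ell_{kj}|^2|v_j-v_i|^2.$$
The matrix $L$ is the graph Laplacian obtained by splitting each meter into one meter per line. By Cauchy–Schwarz, $G\preceq L$.

## III. Spurious local minima under complete measurement

A *corridor* of length $T$ is a path of $T$ lines whose interior buses have degree two.

**Theorem 2.** *In the standard line model, let all degrees be at most $B$, and let all weights, $|z_i|$ and $|Y_{ij}|$ lie in $[1/B,B]$. Take any exact measurement set that contains every voltage and a flow on every line, for example the complete set. Suppose that the network has $r$ line-disjoint corridors of length $T$, and stays connected when their lines and interior buses are removed.*

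*There is $c=c(B)>0$ such that (SEP) has a distinct spurious local minimum for each nonzero $\nu\in\mathbb Z^r$ with $\|\nu\|^2\le cT$. Its objective value is at most $\|\nu\|^2/(cT)$. For every choice of reference phase, one of its angles is wrong by at least $90^\circ$.*

*Proof:* Take $p=1$, and let $C$ denote constants depending only on $B$. The voltage residuals give $|\delta_i|\le C\sqrt f$. Then (2) gives $|x_j\bar x_i-1|\le C\sqrt f$ on every line. So for some $c_0(B)>0$, we have $\operatorname{Re}x_j\bar x_i>0$ on every line throughout the compact set $\{f\le c_0\}$.

For each corridor, fix a cycle that passes through it and through no other corridor. The winding numbers $\frac1{2\pi}\sum\arg(x_j\bar x_i)$ of these cycles are continuous and integer-valued on $\{f\le c_0\}$.

Let $x^\nu$ equal $\exp(2\pi\mathbf i\nu_lt/T)$ at the $t$-th bus of corridor $l$, and $1$ elsewhere. Its objective value is
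$$(x^\nu)^*Gx^\nu\le(x^\nu)^*Lx^\nu\le C\|\nu\|^2/T.$$
For small $c$, this is below $c_0$ and $x^\nu$ has winding vector $\nu$.

Minimize $f$ over the compact part of $\{f\le c_0\}$ with winding vector $\nu$. The minimizer has $f<c_0$, so it is interior and is a local minimum. Its value is positive, because $f=0$ forces $x$ to be constant. Finally, entries lying in a common open half-plane would have zero winding, which proves the claim about angles. ∎

On a long ring, these minima have arbitrarily small residuals and nearly correct magnitudes, so floors at a fixed fraction of the true magnitudes do not remove them. Taking $T\ge r/c$ gives at least $3^r-1$ of them.

This is consistent with the experiments in [1], which use small systems and initial points with $\|u-z\|_\infty\le1$. A point with $|u_i-z_i|<|z_i|$ at every bus has no winding.

## IV. Global recovery guarantees

### A. The main theorem

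**Assumption 1** (Redundancy)**.** *The graph of $L$ is connected, and $L\preceq\kappa G$.*

A finite *redundancy index* $\kappa$ exists whenever the null space of $G$ is spanned by $\mathbf 1$. Since $G\preceq L$, we always have $\kappa\ge1$.

**Assumption 2** (Voltage meters)**.** *We have $a_1>0$, and $\sum_{k:\,i(k)=i}w_k|s_k|^2\le\tau\,a_i|z_i|^4$ at every bus $i$.*

With inverse-variance weights, $\tau$ compares the squared signal-to-noise ratios of the power and voltage meters at a bus. It involves the measured powers and not the admittances, which are typically much larger in per unit.

**Assumption 3** (Floors)**.** *For some $\beta\in(1/2,1]$, we have $\beta|z_i|^2\le\underline v_i^2\le|z_i|^2$ at every bus.*

For example, if all magnitudes lie in $[0.95,1.05]$, then the uniform floor $0.95$ allows $\beta=0.81$.

**Theorem 3.** *Let Assumptions 1–3 hold, set $\mu=1/(1+\tau)$, and suppose that*
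$$\theta\triangleq(2p-1)(2\beta-1)-2\kappa(1+\tau)-2\sqrt{\kappa\tau}>0. \tag{4}$$
*For exact data, every second-order critical point of (LSE) has the form $U=zq$ with $\|q\|=1$.*

Condition (4) holds whenever $2p-1>3\kappa(1+\tau)/(2\beta-1)$. For $\kappa=1$ and $\beta=0.95$, it holds with $p=2$ if $\tau\le1/16$, and with $p=4$ if $\tau\le1$. Theorem 2, applied to an unloaded ring without injection meters, shows that $p=1$ does not suffice.

The proof rests on one differential inequality. Put $n=2p-1$. Let $P_j$ be the real orthogonal projector onto $\{h:\langle h,x_j\rangle=0\}$. Let $\gamma$ range over a real orthonormal basis of $\mathbb C^p$, and let $H^\gamma$ have rows $P_j\gamma$. For a smooth function $\varphi$, define
$$\mathcal D\varphi(X)=\frac12\sum_\gamma\nabla^2\varphi(X)[H^\gamma,H^\gamma]-\frac n2\nabla\varphi(X)[X].$$
We have $\sum_\gamma\|P_j\gamma\|^2=n$, and $\rho_i\le1$ at every active floor. So for any data, (1) implies that a second-order critical point satisfies
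$$\mathcal DF\ge n\sum_i\lambda_i(1-\rho_i)\ge0. \tag{5}$$

**Lemma 4.** *Let Assumptions 1–2 hold, with $\mu=1/(1+\tau)$ and any $p\ge1$. If all $\rho_i\ge\beta$, then*
$$\operatorname{tr}X^*LX\le\kappa(1+\tau)F_0/\beta, \tag{6}$$
$$\mathcal DF_0\le-\theta F_0/\beta. \tag{7}$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 3:* By (5) and (7), $F_0=0$. By (6) and connectivity, all rows of $X$ equal one vector $q$. Since $\alpha_1\delta_1^2=0$, we have $\|q\|=1$. ∎

In particular, consider a spurious local minimum of (SEP) that respects the floors. Under the hypotheses of Theorem 3, appending $p-1$ zero columns turns it into a saddle point with a direction of strictly negative curvature.

### B. The effect of redundancy

Call a connected component of the graph of lines without flow meters a *cluster*.

**Proposition 5.** *In the standard line model with maximum degree $\Delta$, Assumption 1 holds in each of the following cases.*

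*(a) There are no injection meters, and the metered lines connect all buses. Then $\kappa=1$.*

*(b) The power weights are equal, and every line has a flow meter. Then $\kappa=1+2\Delta$.*

*(c) The power weights are equal, every injection is metered, and every cluster has at most $t$ buses. For some $\chi\ge1$, each cluster either is a tree or admits $\omega\in\mathbb C$ such that $\operatorname{Re}(\omega Y_{ij}z_iz_j)\ge1$ and $|\omega Y_{ij}z_iz_j|\le\chi$ on its lines. Then $\kappa=6(\Delta+1)^2\chi^2t^2$.*

*Proof:* See Appendix B. ∎

To see the effect of adding meters at random, suppose that all injections are metered, the power weights are equal, and the condition on $\omega$ holds for the whole network. Keep $\Delta$ and $\chi$ fixed.

- With no flow meters, (c) gives $\kappa=O(N^2)$.
- If each line is left unmetered independently with a fixed probability below $1/\Delta$, the clusters are dominated by a subcritical branching process. Then $t=O(\log N)$ and $\kappa=O(\log^2N)$ with high probability.
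- With every line metered, $\kappa=O(1)$.

### C. Sharpness

The dimension must grow linearly with $\kappa$.

**Theorem 6.** *For every $p\ge1$ and $\beta\in(1/2,1)$, there is a lossless network on $4p+2$ buses, with series capacitors, that satisfies Assumptions 1–3 with $\tau=0$ and $\kappa=1+132p$, and for which (LSE) with exact data and $\mu=1$ has a spurious local minimum.*

*Proof:* See Appendix C. ∎

Thus for $\tau=0$ and $\beta<1$, the least dimension that works for all instances of index $\kappa$ lies between $(\kappa-1)/132$ and $\kappa/(2\beta-1)+3/2$.

The floors cannot be dropped in general. Take two buses with $z=\mathbf 1$, unit admittance, unit voltage weights, and one flow meter of weight $w>2$. For $\mu=1$,
$$F=(\|u_1\|^2-1)^2+(\|u_2\|^2-1)^2+w\|u_1\|^2\|u_1-u_2\|^2.$$
This has a spurious local minimum at $u_1=0$, $\|u_2\|=1$, for every $p$. Large voltage weights can replace the floors, however.

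**Proposition 7.** *Let $\Lambda_j$ be the sum of $w_k(\sum_l|\ell_{kl}|)^2$ over the meters with $j\in\mathcal N_k\cup\{i(k)\}$. If $7\Lambda_j\le(1-\beta)\alpha_j$ for all $j$, then Theorem 3 holds for the unconstrained minimization of $F$, without Assumption 3.*

*Proof:* Let $X$ be an unconstrained second-order critical point, and put $M=\max_j\|x_j\|$. With $y=\sum_l\ell_{kl}x_l$, the term for meter $k$ is $w_k$ times
$$\mu\rho_i\|y\|^2+(1-\mu)|yx_i^*|^2-2\operatorname{Re}(s_kyx_i^*)+|s_k|^2,$$
and $|s_k|\le\sum_l|\ell_{kl}|$. Along a unit direction in row $j$, the first and second derivatives of the power terms are therefore bounded in modulus by $\Lambda_j(4M^3+4M)$ and $\Lambda_j(12M^2+4)$.

Radial stationarity at a largest row gives $\alpha_j(M^2-1)\le\Lambda_j(M^2+1)$, so $M^2\le2$. At any row, the second-order condition in a direction orthogonal to $x_j$ now gives $4\alpha_j\delta_j+28\Lambda_j\ge0$. Hence all $\rho_j\ge\beta$. Lemma 4 applies, and (5) holds with zero multipliers. ∎

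## V. Noisy measurements

Let $b_i=|z_i|^2+\epsilon_i^{\rm v}$ and $\tilde s_k=s_k+\epsilon_k$, with arbitrary errors. Write
$$\|\epsilon\|^2=\sum_ia_i(\epsilon_i^{\rm v})^2+\sum_kw_k|\epsilon_k|^2.$$
Let $R$ be the largest effective resistance of $L$. Equivalently, $R$ is the least number such that $|v_i-v_j|^2\le R\,v^*Lv$ for all $v,i,j$.

**Theorem 8.** *Let $\mu=1/(1+\tau)$ and $\theta>0$, and let $U$ be any second-order critical point of (LSE).*

*(a) If Assumptions 1–3 hold, then $\sqrt{F_0(X)}\le3(2p-1)\|\epsilon\|/\theta$.*

*(b) Let $\hat z$ be a critical point of (SEP). Suppose that Assumptions 1–3 hold with $\hat z$ in place of $z$, and that, with $R$ computed at $\hat z$,*
$$\sqrt{R\,f(\hat z)}<\frac{\theta}{2(2p+3)\kappa(1+\tau)}. \tag{8}$$
*Then $U=\hat zq$ with $\|q\|=1$, and $\hat z$ minimizes $f$ among all states that respect the floors.*

*Proof:* See Appendix D. ∎

Part (a) holds at every noise level. To read off phasors, take $z_1>0$ as the reference and set $\hat u_i=u_iu_1^*/\|u_1\|$. By (6),
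$$\Big|\frac{\hat u_i}{z_i}-1\Big|\le\|x_i-x_1\|+|\delta_1|\le\Big(\sqrt{R\kappa(1+\tau)/\beta}+\alpha_1^{-1/2}\Big)\sqrt{F_0}.$$

The hypotheses of part (b) can be checked without knowing $z$. They also follow from a bound on the noise.

**Corollary 9.** *Let $\tau>0$, $\mu=1/(1+\tau)$ and $\theta>0$, and let every voltage be metered. Suppose that, for some $K>1$, Assumptions 1–2 hold with $\kappa/K$ and $\tau/K$, and $K\beta|z_i|^2\le\underline v_i^2\le|z_i|^2/K$. There is $c>0$, depending only on $K,\kappa,\tau,\beta,p$, such that if*
$$t\triangleq\|\epsilon\|\cdot\max\big\{\sqrt R,\ \max_i\alpha_i^{-1/2}\big\}\le c,$$
*then (SEP) has a unique global minimum $\hat z$ up to phase, and every second-order critical point of (LSE) equals $\hat zq$ with $\|q\|=1$.*

*Proof:* Since $f$ is coercive, it has a global minimum $\hat z$, and $f(\hat z)\le f(z)=\|\epsilon\|^2$. By the triangle inequality, $x_j=\hat z_j/z_j$ satisfies $F_0(x)\le4\|\epsilon\|^2$. Thus $|\delta_i|\le2t$. For small $t$, (6) applies and gives $|x_i-x_j|=O(t)$. Hence $\bar x_ix_j=1+O(t)$ for all $i,j$.

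Replacing $z$ by $\hat z$ multiplies $\ell_{kj}$ by $\bar x_ix_j$. It has the following effects:

- The quantities $v^*Lv$, $R$, $|z_i|$ and $\alpha_i$ change by factors $1+O(t)$.
- The seminorm $(v^*Gv)^{1/2}$ changes by $O(t)(v^*Lv)^{1/2}$.
- The quantity $(\sum_{k:\,i(k)=i}w_k|s_k|^2)^{1/2}$ changes by at most $2\|\epsilon\|\le2t\sqrt{\alpha_i}$.

For small $t$, Assumptions 1–3 and (8) therefore hold at $\hat z$, and Theorem 8(b) applies. This is true of every global minimum $\hat z$. Since (LSE) attains its minimum (Appendix D), uniqueness follows. ∎

## VI. Discussion

Redundancy and lifting play different roles. Redundancy makes the measurements behave like a graph Laplacian, which is the content of Assumption 1. A Laplacian still admits winding errors, and the lift lets them unwind. Theorems 2 and 6 show that neither redundancy nor a lift of fixed dimension is sufficient alone.

The guarantee has limits. It concerns (LSE), and does not cover the plain Burer–Monteiro objective $\mu=0$. It needs a voltage meter wherever a nonzero power is metered, so it does not cover the power flow problem. We do not know whether the dependence on $\tau$ is necessary. The loops required by Theorem 2 may be longer than those in real grids, and we have not tested the lifted method numerically.

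## VII. Conclusions

Standard state estimation can have spurious local minima under complete and exact measurement. With voltage meters and floors as in Assumptions 2–3, a lift of dimension $O(\kappa(1+\tau))$ removes all of them on any network, for fixed $\beta$. The order in $\kappa$ is optimal. Under the low-noise hypotheses of Corollary 9, every second-order critical point of the lifted problem is the globally optimal least-squares estimate of both magnitudes and angles.

## Appendix

### A. Proof of Lemma 4

We begin with estimates for a single line.

**Lemma 10.** *For nonzero $x_i,x_j\in\mathbb C^p$,*
$$\rho_i\sum_\gamma\|P_j\gamma-P_i\gamma\|^2\le2\|x_j-x_i\|^2, \tag{9}$$
$$\rho_i\Big|\sum_\gamma(P_j\gamma-P_i\gamma)(P_i\gamma)^*\Big|^2\le\|x_j-x_i\|^2, \tag{10}$$
$$\sum_\gamma\big|(P_j\gamma)x_i^*+x_j(P_i\gamma)^*\big|^2\le2\|x_j-x_i\|^2. \tag{11}$$

*Proof:* Let $a=x_i/\|x_i\|$ and $b=x_j/\|x_j\|$, and write $ba^*=c+\mathbf id$. Then
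$$\|x_j-x_i\|^2=\rho_i+\rho_j-2c\sqrt{\rho_i\rho_j}\ge\rho_i(1-c^2).$$
We have $P_j\gamma-P_i\gamma=\langle\gamma,a\rangle a-\langle\gamma,b\rangle b$. So the sum in (9) equals $2(1-c^2)$. The sum in (10) equals $-b(P_ib)^*$, whose modulus is at most $\sqrt{1-c^2}$. This proves (9) and (10).

The real and imaginary parts of the expression inside (11) are
$$\langle\gamma,\ P_jx_i+P_ix_j\rangle\quad\text{and}\quad\langle\gamma,\ P_j(\mathbf ix_i)-P_i(\mathbf ix_j)\rangle.$$
The vectors $P_ja=a-cb$ and $P_ib=b-ca$ have squared norm $1-c^2$ and inner product $-c(1-c^2)$. The vectors $P_j(\mathbf ia)=\mathbf ia-db$ and $P_i(\mathbf ib)=\mathbf ib+da$ have squared norm $1-d^2$ and inner product $c(1-d^2)$. Hence the sum in (11) equals $(2-c^2-d^2)\|x_j-x_i\|^2$. ∎

*Step 1: lower bounds on $F_0$.* Put $V=\sum_i\alpha_i\delta_i^2$ and $E=\sum_kw_k|e_k|^2$. Assumption 2 gives $\sum_kw_k|s_k|^2\delta_i^2\le\tau V$. By (2),
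$$\sum_kw_k|\xi_k|^2\le(\sqrt E+\sqrt{\tau V})^2\le(E+V)/\mu.$$
Substituting into (3) gives
$$F_0\ge\mu\sum_kw_k\rho_i\|m_k\|^2\ge\mu\beta\operatorname{tr}X^*GX. \tag{12}$$
With Assumption 1, this proves (6).

Also, $e_k-\mu\xi_k=(1-\mu)e_k+\mu\bar s_k\delta_i$ and $\mu\tau=1-\mu$. Therefore
$$\sum_kw_k|e_k-\mu\xi_k|^2\le\big[(1-\mu)^2+\mu^2\tau\big](E+V)\le(1-\mu)F_0. \tag{13}$$

*Step 2: an identity for $\mathcal DF_0$.* Let a dot denote the derivative along $H^\gamma$. We use the product rule
$$\mathcal D(\varphi\psi)=\varphi\,\mathcal D\psi+\psi\,\mathcal D\varphi+\sum_\gamma\dot\varphi\dot\psi.$$
For a homogeneous quadratic $Q$, we also have $\mathcal DQ=\sum_\gamma Q(H^\gamma)-nQ(X)$.

Fix a meter, drop its indices, and put $\zeta=\sum_\gamma\dot m\,(P_i\gamma)^*$. Then $\dot\rho=0$ and $\dot e=\dot\xi$, while
$$\mathcal D\delta=-n\delta,\qquad\mathcal D\xi=\zeta-n\xi,\qquad\mathcal De=\zeta-ne.$$
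It follows that
$$\begin{aligned}
\mathcal D(\delta^2)&=-2n\delta^2,\\
\mathcal D|e|^2&=-2n|e|^2+2\operatorname{Re}\bar e\zeta+\textstyle\sum_\gamma|\dot\xi|^2,\\
\mathcal D|\xi|^2&=-2n|\xi|^2+2\operatorname{Re}\bar\xi\zeta+\textstyle\sum_\gamma|\dot\xi|^2,\\
\mathcal D(\rho\|m\|^2)&=-2n\rho\|m\|^2+n\|m\|^2+\rho\textstyle\sum_\gamma\|\dot m\|^2.
\end{aligned}$$
Summing as in (3),
$$\begin{aligned}
\mathcal DF_0={}&-2nF_0+n\mu\operatorname{tr}X^*GX\\
&+\sum_kw_k\sum_\gamma\Big[\mu\rho_i\|\dot m_k\|^2+(1-\mu)|\dot\xi_k|^2\Big]+2\sum_kw_k\operatorname{Re}\big[\overline{(e_k-\mu\xi_k)}\,\zeta_k\big].
\end{aligned} \tag{14}$$

*Step 3: bounding the terms.* Put $d_k=\sum_{j\in\mathcal N_k}|\ell_{kj}|\|x_j-x_i\|$. Lemma 10 and the triangle inequality give
$$\rho_i\sum_\gamma\|\dot m_k\|^2\le2d_k^2,\qquad\sum_\gamma|\dot\xi_k|^2\le2d_k^2,\qquad|\zeta_k|^2\le d_k^2/\beta.$$
By Cauchy–Schwarz, $\sum_kw_kd_k^2\le\operatorname{tr}X^*LX$. Hence (6) gives
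$$\sum_kw_kd_k^2\le\frac{\kappa(1+\tau)}\beta F_0,\qquad\sum_kw_k|\zeta_k|^2\le\frac{\kappa(1+\tau)}{\beta^2}F_0. \tag{15}$$

The second term of (14) is at most $nF_0/\beta$, by (12). The third is at most $2\kappa(1+\tau)F_0/\beta$, by (15). The fourth is at most $2\sqrt{\kappa\tau}\,F_0/\beta$, by (13), (15) and the identity $(1-\mu)(1+\tau)=\tau$. Adding these bounds proves (7). ∎

*Remark (unequal weights).* Suppose that the two parts of reading $k$ have weights $w_k'\ge w_k\ge0$. Use $w_k'$ in $L$, and keep $w_k$ in $G$, in Assumption 2 and in the Gram term. Then $F_0$ gains terms $(w_k'-w_k)r_k^2$, where $r_k$ is $\operatorname{Re}e_k$ or $\operatorname{Im}e_k$. These satisfy
$$\mathcal D(r_k^2)\le-2nr_k^2+2|r_k||\zeta_k|+2d_k^2.$$
Applying Cauchy–Schwarz to all the cross terms together proves Theorem 3 with $\sqrt{\kappa(1+\tau)}$ in place of $\sqrt{\kappa\tau}$.

### B. Proof of Proposition 5

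In case (a), $L=G$. For the other cases, scale the weights to $1$ and put
$$\phi_{ij}=Y_{ij}z_iz_j(v_i-v_j)=-\phi_{ji}.$$
A flow meter contributes $|\phi_{ij}|^2$ to both $v^*Gv$ and $v^*Lv$. An injection meter contributes $|\sum_j\phi_{ij}|^2$ to $v^*Gv$, and at most $\Delta\sum_j|\phi_{ij}|^2$ to $v^*Lv$. This proves (b), and shows that in general
$$v^*Lv\le2(\Delta+1)\sum_{\text{lines}}|\phi_{ij}|^2. \tag{16}$$

For (c), let $J_i$ be the sum of $\phi_{ij}$ over the unmetered lines at bus $i$. It is a signed sum of at most $\Delta+1$ metered quantities, and each such quantity is used at no more than two buses. So $\sum_i|J_i|^2\le2(\Delta+1)v^*Gv$.

Fix a cluster, and let $J$ be the vector of its $J_i$. We claim that its lines satisfy $\sum|\phi_{ij}|^2\le\chi^2t^2\|J\|^2$. In a tree, each $\phi_{ij}$ is a sum of entries of $J$, and the claim follows. Otherwise, let $D=\sum|v_i-v_j|^2$ over the lines of the cluster, and fix one of its buses $o$. Since $|v_i-v_o|\le\sqrt{tD}$,
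$$D\le\operatorname{Re}\Big[\omega\sum_i\overline{(v_i-v_o)}J_i\Big]\le|\omega|\,t\sqrt D\,\|J\|.$$
Thus $\sum|\phi_{ij}|^2\le\chi^2D/|\omega|^2\le\chi^2t^2\|J\|^2$, as claimed.

Summing over clusters and adding the metered lines gives
$$\sum_{\text{lines}}|\phi_{ij}|^2\le\big[1+2(\Delta+1)\chi^2t^2\big]v^*Gv.$$
Now apply (16). ∎

### C. Proof of Theorem 6

Let $d=2p$, and take buses $l^+$ and $l^-$ for $l=0,\dots,d$. For each $l\ge1$, join both $l^+$ and $l^-$ to both $0^+$ and $0^-$ with admittance $-\mathbf i$. Join $l^+$ to $l^-$ with admittance $+\mathbf i$. There are no shunts, $z=\mathbf 1$, and all floors equal $\sqrt\beta$.

Meter both ends of every line with weight $1$, the injections at $l^\pm$ for $l\ge1$ with weight $22d$, and all voltages with weight $a$. All powers vanish, so $\tau=0$. Each injection meter sees three lines, so we may take $\kappa=1+66d=1+132p$.

Write
$$x_{l^\pm}=y_l\pm\eta_l,\qquad t_l=\|y_l\|^2+\|\eta_l\|^2,\qquad\omega_l=2\langle y_l,\eta_l\rangle.$$
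Then $\rho_{l^\pm}=t_l\pm\omega_l$, and the current injected at $l^\pm$ for $l\ge1$ is $-2\mathbf i(y_l-y_0)$. Each power meter contributes $w_k\rho_i\|c_k\|^2$. Expanding gives $F=g(t)+Q$, where
$$g(t)=2a\sum_{l=0}^d(t_l-1)^2+\sum_{l=1}^d\big[8t_l^2+4(t_l+t_0)^2\big],$$
$$\begin{aligned}Q=2a\sum_{l=0}^d\omega_l^2+\sum_{l=1}^d\Big[&176d\,t_l\|y_l-y_0\|^2-8t_l\|y_l\|^2-8(t_l+t_0)\langle y_l,y_0\rangle\\&+4\omega_l^2-8\omega_l\langle\eta_l,y_0\rangle+4\omega_0^2-8\omega_0\langle\eta_0,y_l\rangle\Big].\end{aligned}$$

The minimizer $t^\star$ of the convex quadratic $g$ tends to $\mathbf 1$ as $a\to\infty$. Fix $a\ge33d$ so large that $\max\{\beta,0.9\}<t_l^\star<1.1$ for all $l$. Let $X^\star$ have $y_l=0$ and $\|\eta_l\|^2=t_l^\star$ for all $l$, with $\eta_1,\dots,\eta_d$ orthogonal in the real inner product. This point is feasible, and $F(X^\star)=g(t^\star)>0$. It remains to show that $Q\ge0$ nearby.

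Near $X^\star$, we have $t_l\in[0.9,1.1]$ and $\sum_{l\ge1}\langle y_0,\eta_l\rangle^2\ge0.9\|y_0\|^2$. Put
$$A=\sum_{l\ge1}\|y_l-y_0\|^2,\qquad\Omega=\sum_{l\ge0}\omega_l^2.$$
We have $\langle y_0,\eta_l\rangle=\langle y_0-y_l,\eta_l\rangle+\omega_l/2$. The inequality $(r+s)^2\le\frac32r^2+3s^2$ then gives $0.9\|y_0\|^2\le1.65A+0.75\Omega$, so $\|y_0\|^2\le2A+\Omega$. Therefore
$$\sum_{l\ge1}\big(\|y_l\|^2+\|y_0\|^2\big)\le2A+3d\|y_0\|^2\le7dA+3d\Omega.$$

Completing the squares in $\omega_l$ and $\omega_0$ shows that the $l$-th bracket in $Q$ is at least
$$158d\|y_l-y_0\|^2-22\big(\|y_l\|^2+\|y_0\|^2\big).$$
Hence $Q\ge4dA+(2a-66d)\Omega\ge0$, and $X^\star$ is a local minimum. ∎

### D. Proof of Theorem 8

Expanding the squares gives $F=F_0-2\Xi+\|\epsilon\|^2$, where
$$\Xi=\sum_ia_i\epsilon_i^{\rm v}|z_i|^2\delta_i+\sum_kw_k\operatorname{Re}(\epsilon_ke_k),\qquad|\Xi|\le\|\epsilon\|\sqrt{F_0}.$$
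In particular, $F\ge(\sqrt{F_0}-\|\epsilon\|)^2$. By (6) and $a_1>0$, the feasible sublevel sets are compact, so (LSE) attains its minimum. At a second-order critical point, (5) and (7) give
$$\theta F_0/\beta\le2|\mathcal D\Xi|. \tag{17}$$

*Part (a).* By Step 2 of Appendix A, $\mathcal D\Xi=-n\Xi+\sum_kw_k\operatorname{Re}(\epsilon_k\zeta_k)$. So (15) gives
$$|\mathcal D\Xi|\le\Big(n+\sqrt{\kappa(1+\tau)}/\beta\Big)\|\epsilon\|\sqrt{F_0}.$$
Since $\theta>0$, we have $1\le\kappa(1+\tau)\le n/2$. Substituting into (17) yields $\sqrt{F_0}\le3n\|\epsilon\|/\theta$.

*Part (b).* Treat $\hat z$ as the true state and its residuals as the errors, so that $\|\epsilon\|^2=f(\hat z)$. Define a Hermitian matrix $S$ by
$$v^*Sv=\sum_ia_i\epsilon_i^{\rm v}|\hat z_i|^2|v_i|^2+\sum_kw_k\operatorname{Re}\Big(\epsilon_k\sum_j\ell_{kj}v_j\bar v_i\Big).$$
Then $\Xi=\operatorname{tr}X^*SX-\mathbf 1^*S\mathbf 1$. For $p=1$, both $F$ and $F_0$ are stationary at $x=\mathbf 1$. Hence $S\mathbf 1=0$.

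We claim that
$$|v^*Sv|\le\|\epsilon\|\sqrt R\;v^*Lv\qquad\text{for all }v\in\mathbb C^N. \tag{18}$$
Both sides are unchanged when a constant is added to $v$. So we may take $v_1=0$, which gives $\|v\|_\infty^2\le R\,v^*Lv$. Let $h_j=|v_j|^2$. Subtracting $\operatorname{Re}h^*S\mathbf 1=0$ from $v^*Sv$ leaves
$$v^*Sv=\sum_kw_k\operatorname{Re}\Big(\epsilon_k\sum_{j\in\mathcal N_k}\ell_{kj}\psi_{ij}\Big),\qquad\psi_{ij}=\tfrac12\Big[\bar v_i(v_j-v_i)-v_j\overline{(v_j-v_i)}\Big].$$
Since $|\psi_{ij}|\le\|v\|_\infty|v_j-v_i|$, Cauchy–Schwarz proves (18).

Now
$$\mathcal D\Xi=\sum_\gamma\operatorname{tr}(H^\gamma)^*SH^\gamma-n\operatorname{tr}X^*SX.$$
By (9) and $\beta>1/2$, we have $\sum_\gamma\operatorname{tr}(H^\gamma)^*LH^\gamma\le4\operatorname{tr}X^*LX$. Applying (18) column by column, and then (6), gives
$$|\mathcal D\Xi|\le\|\epsilon\|\sqrt R\,(n+4)\,\kappa(1+\tau)F_0/\beta.$$
By (8), this contradicts (17) unless $F_0=0$. As in the proof of Theorem 3, $U=\hat zq$.

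A global minimum of (LSE) is a second-order critical point, so it also has this form. Since $F(uq)=f(u)$, the state $\hat z$ minimizes $f$ subject to the floors. ∎
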